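\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newproof{mainproof}{Proof of Theorem~\ref{th:main}}

\begin{document}

\begin{frontmatter}

\title{Simple and Cumulative Regret in Finitely--Armed Bandits:\\
A Short Proof of the Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider stochastic bandits with finitely many Bernoulli arms. Bubeck, Munos and Stoltz showed that if a
forecaster has cumulative regret $O(\epsilon(n))$ on every instance, then its simple regret is at least
$(\Delta/2)\,e^{-D\epsilon(n)}$ on some ordering of any given set of three or more distinct parameters
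below $1$. We prove this theorem with one pointwise comparison of probabilities and one application of
Jensen's inequality. The proof needs no averaging over permutations, no conditioning and no information
theory. It gives an explicit $D$, involves only two orderings, and uses the regret assumption on a single
instance. It also allows ties among the suboptimal arms. We end by showing that, when the best arm is unique,
it covers every list of parameters for which the conclusion is true.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A forecaster facing a multi-armed bandit can be judged by the arms it pulls or by the arm it recommends
afterwards. The first criterion is the cumulative regret and the second is the simple regret. They conflict:
to keep the cumulative regret small, one must seldom pull arms that look bad, and so one may fail to notice
that such an arm is the best.

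The main theorem of Bubeck, Munos and Stoltz \cite[Theorem~1]{BMS11} quantifies this conflict. A cumulative
regret of order $\epsilon(n)$ forces a simple regret of at least $(\Delta/2)\,e^{-D\epsilon(n)}$, where
$\Delta$ is the gap between the two best arms. The strength of the result is that the parameters of the arms
are prescribed. Only their order may be chosen against the forecaster. The original proof has six steps.
It averages over all $K!$ orderings of the $K$ arms, attaches two auxiliary instances to each ordering,
bounds the error probability by a product of three terms, and treats these terms separately.

\medskip
Related trade-offs were obtained later. Lattimore and Szepesv\'ari \cite[Exercise~33.5]{LS20} give an
asymptotic version for forecasters with logarithmic regret. Zhong, Cheung and Tan \cite[Section~5]{ZCT23}
give finite-time bounds for the worst case over a class of instances. These statements are not about the
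orderings of a prescribed set. Short proofs of bandit lower bounds now usually rely on the Kullback--Leibler
divergence between two instances; see Garivier, M\'enard and Stoltz \cite{GMS19}. Between two orderings with
different best arms, however, this divergence counts the pulls of the best arm, which are of order $n$ for a
good forecaster. One can pass through a third instance, but the chain rule, the data-processing inequality
and an estimate of the binary divergence are then needed on top of the choice of instances. The argument below
uses none of these tools.

Its ingredients have clear precedents. Replacing arms by arms that always pay zero, and applying Jensen's
inequality to the resulting likelihood ratio, come from Step~4 of \cite{BMS11}, which refers in turn to
\cite{MT04}. Exchanging the best arm with another one appears in Step~5 of \cite{BMS11}; see also
\cite{BPR13,SJR17} for lower bounds over permutations. Bounding a sum of two risks by the overlap of two
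distributions is Le Cam's two-point method \cite[Chapter~2]{Tsy09}. Our contribution is to bound this overlap
directly, history by history, using an instance in which only one arm ever pays. The recommendation then drops
out of the computation before any expectation is taken, and the rest of the original proof becomes unnecessary.

\subsection*{Contents of the paper}

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:main} states and proves the theorem, using no
outside result other than Jensen's inequality. Section~\ref{sec:upper} is a complement, not needed for the
proof: it shows that the remaining assumptions on the parameters are necessary when the best arm is unique.

\section{Problem setup and notation}
\label{sec:setup}

An \emph{instance} is a vector $p=(p_1,\ldots,p_K)\in[0,1]^K$. The $s$--th pull of arm $i$ yields a Bernoulli
reward $X_{i,s}$ with parameter $p_i$, and all these rewards are independent. At each round $t$, a
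\emph{forecaster} pulls an arm $I_t$, observes its reward $Y_t$, and recommends an arm $J_t$. Its choices may
depend on what it has observed and on a private randomization independent of the rewards. With
$p^*=\max_i p_i$, the cumulative and simple regrets are
\[
R_n=\sum_{t=1}^n \bigl(p^*-p_{I_t}\bigr)
\qquad\mbox{and}\qquad
r_n=p^*-p_{J_n}~.
\]
We write $\P_p$ and $\E_p$ for probability and expectation on the instance $p$.

A \emph{history} is a value $h=(i_1,y_1,\ldots,i_n,y_n,j)$ of $(I_1,Y_1,\ldots,I_n,Y_n,J_n)$.
By independence, its probability is
\begin{equation}
\label{eq:product}
\P_p(h)=w(h)\prod_{t\,:\,y_t=1}p_{i_t}\prod_{t\,:\,y_t=0}\bigl(1-p_{i_t}\bigr)~.
\end{equation}
Here $w(h)$ is the probability, over the private randomization, that the forecaster pulls $i_1,\ldots,i_n$ and
then recommends $j$ when it is fed the rewards $y_1,\ldots,y_n$. It does not depend on $p$.

\section{A small cumulative regret forces a large simple regret}
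\label{sec:main}

We list the prescribed parameters in non-increasing order and assume that
\begin{equation}
\label{eq:params}
K\geq 3~,\qquad 1>\mu_1>\mu_2\geq\mu_3\geq\ldots\geq\mu_K\geq 0~,\qquad \mu_2>0~.
\end{equation}
Every set of $K\geq 3$ distinct parameters different from $1$ satisfies (\ref{eq:params}), since then
$\mu_2>\mu_3\geq 0$. The theorem below therefore contains \cite[Theorem~1]{BMS11}.
We put $\Delta=\mu_1-\mu_2$ and consider three instances, the first two of which are orderings of the list:
\begin{align*}
\mu &= (\mu_1,\,\mu_2,\,\mu_3,\,\mu_4,\ldots,\mu_K)~,\\
\mu' &= (\mu_3,\,\mu_2,\,\mu_1,\,\mu_4,\ldots,\mu_K)~,\\
\lambda &= (0,\,\mu_2,\,0,\,0,\ldots,0)~.
\end{align*}

\begin{theorem}[Main result]
\label{th:main}
Fix a forecaster and a function $\epsilon:\{1,2,\ldots\}\to\R$. Suppose that each instance $p$ admits a
constant $C(p)\geq 0$ such that $\E_p R_n\leq C(p)\,\epsilon(n)$ for all $n$.
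Then, for all parameters satisfying (\ref{eq:params}) and all $n$,
\[
\max\bigl\{\E_\mu r_n,\ \E_{\mu'} r_n\bigr\}\geq\frac{\Delta}{2}\,e^{-D\epsilon(n)}~,
\qquad\mbox{where}\quad
D=\frac{C(\lambda)}{\mu_2}\,\ln\frac{1}{1-\mu_1}~.
\]
\end{theorem}

The constant $D$ does not depend on $n$, but the unfavorable ordering may. The same is true in \cite{BMS11},
whose proof bounds the maximum over all orderings at each $n$. This dependence is unavoidable: if $J_n$ cycles
through the arms regardless of the data, then each fixed ordering has $r_n=0$ once every $K$ rounds.
Of course, one of $\mu$ and $\mu'$ satisfies the bound for infinitely many $n$. For a forecaster whose expected
simple regret does not depend on the labeling of the arms, every ordering satisfies it for all $n$.

The choices $\epsilon(n)=n$, with $C(p)=p^*$, and $\epsilon(n)=1+\ln n$ give the two usual consequences.

\begin{corollary}[Exponential and polynomial lower bounds]
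Assume (\ref{eq:params}). For every forecaster and every $n$, one of the orderings $\mu$ and $\mu'$ has
$\E r_n\geq(\Delta/2)\,(1-\mu_1)^n$. If $\E_p R_n\leq C(p)\,(1+\ln n)$ for all $p$ and $n$, then one of them
has $\E r_n\geq(\Delta/2)\,(en)^{-D}$.
\end{corollary}

The idea of the proof is the following. On $\lambda$, the forecaster seldom leaves arm $2$, and it sees only
zeros when it does. The same few zeros can occur on $\mu$ and on $\mu'$, and no recommendation is right for both.

\begin{mainproof}
Fix $n$, and let $N(h)$ be the number of pulls of arms other than $2$ in the history $h$. Then
\begin{equation}
\label{eq:key}
\min\bigl\{\P_\mu(h),\ \P_{\mu'}(h)\bigr\}\geq(1-\mu_1)^{N(h)}\,\P_\lambda(h)~.
\end{equation}
To see this, we may assume that $\P_\lambda(h)>0$ and compare the factors in (\ref{eq:product}).
The factor $w(h)$ and the factors of the pulls of arm $2$ are the same for the three instances.
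Each of the other $N(h)$ pulls has reward $0$, so its factor is $1$ for $\lambda$ and at least $1-\mu_1$
for $\mu$ and $\mu'$.

The best arm is $1$ on $\mu$ and $3$ on $\mu'$, so any recommendation costs at least $\Delta$ on one of these two
instances. Summing over the histories, then using (\ref{eq:key}) and Jensen's inequality, we get
\begin{align*}
\E_\mu r_n+\E_{\mu'} r_n
&\geq\Delta\sum_h\min\bigl\{\P_\mu(h),\ \P_{\mu'}(h)\bigr\}\\
&\geq\Delta\,\E_\lambda\bigl[(1-\mu_1)^{N}\bigr]
\ \geq\ \Delta\,(1-\mu_1)^{\E_\lambda N}~.
\end{align*}
On $\lambda$ we have $R_n=\mu_2N$, so that $\E_\lambda N\leq C(\lambda)\,\epsilon(n)/\mu_2$.
The sum on the left is thus at least $\Delta\,e^{-D\epsilon(n)}$, and one of its two terms is at least half of this.
\qed
\end{mainproof}

\begin{remark}[What is used]
The proof invokes the regret assumption only on $\lambda$ and only at the round $n$ under consideration.
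If the assumption holds only for $n\geq n_0$, as with $\epsilon(n)=\ln n$, then the conclusion holds for
these $n$.
\end{remark}

\begin{remark}[No conditioning]
Avoiding conditioning also removes a difficulty in the original argument. Step~2 of \cite{BMS11} treats
conditioning on the event that the best arm has paid nothing as equivalent to setting its parameter to $0$.
These operations can differ when the number of pulls is random. For example, let $n=1$, pull arm $1$ or arm $2$
according to a fair coin, and recommend the other one. On $\mu$, given that arm $1$ has paid nothing, the
probability that $J_1\neq 1$ is $(1-\mu_1)/(2-\mu_1)$. With the parameter of arm $1$ set to $0$, it is $1/2$,
which is larger. The reason is that the likelihood ratio is correlated with the recommendation.
Inequality (\ref{eq:key}) holds for each history, so this correlation plays no role in our proof.
\end{remark}

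\section{Upper bounds on the simple regret in the excluded cases}
\label{sec:upper}

Among the lists with a unique best parameter, (\ref{eq:params}) excludes those with $K=2$, $\mu_2=0$ or
$\mu_1=1$. We show that in each of these cases, the lower bound fails for $\epsilon(n)=1+\ln n$, whatever the
constant $D$ and even if all orderings are allowed.

We use two published results. The strategy UCB1 \cite[Theorem~1]{ACF02} satisfies, on every instance $p$ and
for all $n$,
\[
\E_p R_n\leq\sum_{i\,:\,p_i<p^*}\left(\frac{8\ln n}{p^*-p_i}+\Bigl(1+\frac{\pi^2}{3}\Bigr)(p^*-p_i)\right).
\]
Hoeffding's inequality \cite{Hoe63} states that an average of $m$ independent $[0,1]$--valued variables exceeds
its expectation by $x>0$ or more with probability at most $e^{-2mx^2}$, and likewise for deviations from below.

\begin{proposition}[The excluded cases]
Let $K\geq 2$ and $1\geq\mu_1>\mu_2\geq\ldots\geq\mu_K\geq 0$. Suppose that $K=2$, or $\mu_2=0$, or $\mu_1=1$.
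Then there are a forecaster and constants $a,b>0$, all depending on this list, such that:
\begin{itemize}
\item each instance $p$ admits a constant $C(p)$ with $\E_p R_n\leq C(p)\,(1+\ln n)$ for all $n$;
\item each ordering of the list satisfies $\E r_n\leq a\,e^{-bn}$ for all $n$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $r_n\leq 1$, the second claim follows from a bound on the probability of a wrong recommendation.
We use the convention $0^0=1$.

\medskip
\textbf{Case $K=2$.} Pull the arms according to UCB1, which gives the first claim. At round $n$, select an arm
that has been pulled at least $m=\lceil n/2\rceil$ times. Recommend it if the average of its first $m$ rewards
exceeds $(\mu_1+\mu_2)/2$, and recommend the other arm otherwise. On an ordering of the list, an error requires
that the average of $X_{i,1},\ldots,X_{i,m}$ be at most $\mu_1-\Delta/2$ for the best arm or at least
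$\mu_2+\Delta/2$ for the other one. By Hoeffding's inequality, this has probability at most $2e^{-n\Delta^2/4}$.

\medskip
\textbf{Case $\mu_2=0$.} Cycle through the arms until a reward $1$ appears, and then start UCB1 afresh.
From then on, recommend the arm that gave this first $1$; before that, recommend any arm. On an instance with
$p^*=0$ there is no regret. Otherwise, the first phase has expected length at most $K/p^*$, which gives the first
claim. On an ordering of the list, only the best arm can pay $1$, so the error probability is at most
$(1-\mu_1)^{\lfloor n/K\rfloor}$.

\medskip
\textbf{Case $\mu_1=1$.} Pull arm $1$ until it pays $0$, then arm $2$ until it pays $0$, and so on. If all arms
have paid $0$, start UCB1 afresh. Recommend $J_n=I_n$. In the first phase, an arm with $p_i<1$ is pulled at most
$1/(1-p_i)$ times in expectation, and an arm with $p_i=1$ causes no regret. This gives the first claim.
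On an ordering of the list, the best arm is never left once it is reached. An error at round $n$ thus means
that all $n$ rounds belong to the first phase and were spent on suboptimal arms. One of these arms was then pulled
at least $m=\lceil n/(K-1)\rceil$ times, and its first $m-1$ rewards were equal to $1$. This has probability at
most $(K-1)\,\mu_2^{m-1}$.
\qed
\end{proof}

\end{document}
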